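\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}

\begin{document}

\title{Conditional Probability Spaces and the\\ Minimal Architectures of Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Brandenburger (2026) prove an Agreement Theorem for finite conditional probability spaces (CPSs) whose conditioning families are closed under unions and nonempty intersections. They assume certainty reflection, $1$-closedness, and local consistency, and leave open what a minimal set of assumptions would be. We determine how far the two intra-agent assumptions can be weakened. We consider conditions that are imposed on both agents and that remain sufficient when a CPS is refined, by splitting states to which the agent can give positive probability or by adding an observed coin toss. Under local consistency at the true state, there are exactly two weakest such conditions. Under consistency on all shared conditioning events, there is exactly one for each $k=1,2,\dots,\infty$. One of the conditions strictly weakens $1$-closedness, and none involves certainty reflection. Necessity comes from a construction that refines any two CPSs failing an explicit test into a consistent pair with common certainty of disagreement.
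\end{abstract}

\section{Introduction}\label{sec:1}

R\'enyi (1955) proposed taking conditional probabilities as primitive. His conditional probability space (CPS) specifies a probability measure for each event in a given family, including events that were initially assigned probability $0$. This makes it a natural model of an agent who can be surprised, and it is used for that purpose in epistemic game theory (Battigalli and Siniscalchi, 1999).

Yang and Brandenburger (2026) use finite CPSs to take apart the Agreement Theorem of Aumann (1976). In place of a common prior, they assume local consistency: the agents have the same probabilities given the smallest conditioning event that they share at the true state. This alone does not exclude common certainty of disagreement, so they add two intra-agent assumptions. Certainty reflection requires an agent to be certain of her own probabilities. The $1$-closedness property requires every probability-$1$ subset of a conditioning event to be a conditioning event. They ask whether certainty reflection is needed. They also raise the idea of a ``minimal architecture of agreement,'' and note that they lack a definition of minimality. In this paper, we give a definition and find all the architectures that satisfy it.

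Earlier work on what agreement requires has mostly held fixed something that the agents have in common. Geanakoplos (1989) and Samet (1990) keep a common prior and relax partitions. Brandenburger and Dekel (1987) and Monderer and Samet (1989) study probabilistic counterparts of common knowledge. Tsakas (2018) treats CPSs that derive from a common prior on non-null events. Bach and Perea (2013) and Bach and Cabessa (2023) assume a common lexicographic prior, and Schipper (2026) a common ranking function. Samet (2022) characterizes agreement on decisions by an extended sure-thing principle. Closer to our concern, Bonanno and Nehring (1998, 1999) and Hellman (2013) examine how agreement depends on whether agents can hold false beliefs. We are not aware of an earlier necessity result for conditions on a single agent's CPS.

Our answer has three ingredients. First, a CPS sorts its states into \emph{levels}. At level $1$ the agent's information has positive prior probability, at level $2$ she has fallen back on a second measure, and so on. Second, certainty can depart from knowledge in two ways. We call a state an \emph{error} if the agent is certain there of a false event, and a \emph{guess} if she is certain there of a true event that she does not know. Third, a condition should not deliver agreement merely because the state space is too coarse to hold a counterexample. We therefore say that a class of CPSs \emph{guarantees agreement} if the Agreement Theorem holds for all refinements of its members. A refinement may split states that are not errors and may add coin tosses that the agent observes. A minimal architecture is a weakest condition, that is, a maximal class, with this property.

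Our main result is: \textit{Consider finite CPSs whose conditioning families cover the state space and are closed under unions and nonempty intersections. For $k=1,2,\dots,\infty$, let $\mathcal A_k$ be the class of those with no guess after level $k$ and no error before level $k$, errors at the last level excepted. A class guarantees agreement under local consistency at the true state if and only if it is contained in $\mathcal A_1$ or in $\mathcal A_\infty$. It guarantees agreement under consistency on all shared conditioning events if and only if it is contained in some $\mathcal A_k$.}

Informally, disagreement needs an error followed, after a surprise, by a guess. A $1$-closed CPS has no guesses, and so lies in $\mathcal A_1$. The theorem of Yang and Brandenburger therefore holds without certainty reflection, and $1$-closedness can be relaxed to membership in $\mathcal A_1$ but, in our sense, no further. For conditions that can be checked one information set at a time, the answer is simpler still. Such a condition guarantees agreement if and only if it implies that certainty is always true, or implies that true certainty is always knowledge.

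The main technical step is a gluing construction. It takes two CPSs, on unrelated state spaces, with a suitably placed error and guess. It then refines them onto one state space on which they are consistent and on which two prescribed probabilities in $(0,1)$ are common certainty. The construction succeeds for every pair of CPSs for which our agreement argument does not apply, so that we obtain an exact test for each pair.

Section \ref{sec:2} sets out the framework and defines levels, errors, and guesses. Section \ref{sec:3} proves the Agreement Theorem for the classes $\mathcal A_k$. Section \ref{sec:4} defines refinement, states the exact test, and derives the classification. Section \ref{sec:5} returns to $1$-closedness and certainty reflection and comments on the scope of the results. The gluing construction is in the Appendix.

\section{Framework}\label{sec:2}

We follow Yang and Brandenburger (2026), and build their standing closure assumptions into the definition.

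\begin{Def}\label{def:cps}
A \textbf{conditional probability space} (\textbf{CPS}) is a triple $X=(\Omega,\mathcal G,p)$. Here $\Omega$ is a finite nonempty set, and $\mathcal G$ is a family of nonempty subsets, the conditioning events, that covers $\Omega$ and is closed under unions and nonempty intersections. For each $G\in\mathcal G$, $p_G$ is a probability measure on $\Omega$, and:
\begin{enumerate}[label=(\roman*)]
\item $p_G(G)=1$;
\item (chain rule) $p_G(E)=p_G(F)\,p_F(E)$ whenever $E\subseteq F\subseteq G$ and $F\in\mathcal G$.
\end{enumerate}
\end{Def}

The \textbf{atom} $m(x)$ of a state $x$ is the smallest conditioning event containing $x$. A nonempty event lies in $\mathcal G$ if and only if it contains the atom of each of its states. Write $s(x)$ for the support of $p_{m(x)}$. At $x$, the agent \textbf{knows} $E$ if $m(x)\subseteq E$, and is \textbf{certain of} $E$ if $s(x)\subseteq E$. Let $C(E)=\{x: s(x)\subseteq E\}$.

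The CPS is $\mathbf 1$\textbf{-closed} if $E\subseteq G\in\mathcal G$ and $p_G(E)=1$ together imply $E\in\mathcal G$. It satisfies \textbf{certainty reflection} if the agent is always certain of her own probability of every event, that is, if $p_{m(y)}=p_{m(x)}$ whenever $y\in s(x)$. We assume neither property.

Now let Alice and Bob have CPSs $(\Omega,\mathcal G_A,p^A)$ and $(\Omega,\mathcal G_B,p^B)$, and index the objects above by $i=A,B$. Given an event $E$ and numbers $q_A,q_B\in[0,1]$, set:
\begin{align}
A^0&=\{x: p^A_{m_A(x)}(E)=q_A\}, & B^0&=\{x: p^B_{m_B(x)}(E)=q_B\},\\
A^{n+1}&=A^n\cap C_A(B^n), & B^{n+1}&=B^n\cap C_B(A^n),\label{eq:recursion}
\end{align}
and let $A^\infty=\bigcap_n A^n$ and $B^\infty=\bigcap_n B^n$.

\begin{Def}
It is \textbf{common certainty at} $\omega$ that Alice and Bob assign probabilities $q_A$ and $q_B$ to $E$ if $\omega\in A^\infty\cap B^\infty$. There is \textbf{common certainty of disagreement at} $\omega$ if this holds for some $E$ and some $q_A\neq q_B$.
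\end{Def}

Call an event \textbf{shared} if it lies in $\mathcal G_A\cap\mathcal G_B$, and let $M(\omega)$ be the smallest shared event containing $\omega$.

\begin{Def}
The agents are \textbf{locally consistent at} $\omega$ if $p^A_{M(\omega)}=p^B_{M(\omega)}$. They are \textbf{fully consistent} if $p^A_G=p^B_G$ for every shared event $G$.
\end{Def}

The first condition is Definition 5 in Yang and Brandenburger (2026). The second is the stronger condition described in their introduction. We treat both, since they lead to different answers.

We return to a single CPS and define its levels. Set $\Omega^1=\Omega$. Given $\Omega^j\in\mathcal G$, let $P^j=p_{\Omega^j}$, let $S^j$ be the support of $P^j$, and set:
\begin{equation}
\Omega^{j+1}=\bigcup\,\{G\in\mathcal G: G\subseteq\Omega^j\setminus S^j\}.
\end{equation}
This set is empty or lies in $\mathcal G$, and it is strictly smaller than $\Omega^j$. The process stops at the \textbf{last level} $L$, for which $\Omega^L\neq\emptyset=\Omega^{L+1}$. The \textbf{level} $\ell(G)$ of a conditioning event is the largest $j$ with $G\subseteq\Omega^j$. The level of a state is $\ell(x)=\ell(m(x))$, which is also the largest $j$ with $x\in\Omega^j$. This is a finite form of the representations of R\'enyi (1956) and Spohn (1986).

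\begin{Def}
A state $x$ is an \textbf{error} if $x\notin s(x)$, and is \textbf{regular} otherwise. It is a \textbf{guess} if $m(x)\neq s(x)\cup\{x\}$.
\end{Def}

Thus $x$ is an error exactly when the agent is certain at $x$ of an event that is false at $x$. Since $s(x)\cup\{x\}$ is the smallest true event of which she is certain, $x$ is a guess exactly when she is certain of a true event that she does not know. A state can be both.

\begin{lemma}\label{lem:levels}
In any CPS:
\begin{enumerate}[label=(\roman*)]
\item if $G\in\mathcal G$ has level $j$, then $P^j(G)>0$ and $p_G=P^j(\,\cdot\mid G)$;
\item if $F\subseteq G$ are conditioning events, then $\ell(F)\ge\ell(G)$, with equality if and only if $p_G(F)>0$;
\item $S^j$ is the set of regular states of level $j$, and the support of $p_G$ is the set of regular states in $G$ of level $\ell(G)$;
\item if $y\in s(x)$, then $y$ is regular, $\ell(y)=\ell(x)$, and $s(y)\subseteq s(x)$.
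\end{enumerate}
\end{lemma}

\begin{proof}
A conditioning event contained in $\Omega^j$ has level $j$ if it meets $S^j$, and has a larger level otherwise. Together with the chain rule, this gives (i) and (ii). By (i), a state $x$ of level $j$ has $s(x)=m(x)\cap S^j$, and so is regular if and only if $x\in S^j$. Every state of $S^j$ has level $j$, and the support of $p_G$ is $G\cap S^{\ell(G)}$. This gives (iii). For (iv), let $j=\ell(x)$. Then $y\in S^j$ and $m(y)\subseteq m(x)$, so that $s(y)=m(y)\cap S^j\subseteq s(x)$.
\end{proof}

The next example shows how the placement of errors and guesses matters.

\begin{Ex}\label{ex:1}
Let $\Omega=\{a,b,c,d,e\}$ and:
\begin{equation}
\mathcal G_A=\bigl\{\{a,b\},\{c,d,e\},\Omega\bigr\},\qquad \mathcal G_B=\bigl\{\{a,b,c\},\{d,e\},\Omega\bigr\}.
\end{equation}
For both agents, let $p^i_G$ be uniform on $\{a,b\}$ whenever $a\in G$. Let $p^B_{\{d,e\}}$ be uniform, and let $p^A_{\{c,d,e\}}$ give $c,d,e$ the probabilities $0,2/3,1/3$. The only shared event is $\Omega$, so the agents are fully consistent.

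Take $E=\{a,d\}$. At $d$ and at $e$, both agents are certain of $\{d,e\}$, Alice assigns probability $2/3$ to $E$, and Bob assigns probability $1/2$. There is common certainty of disagreement at $d$.
\end{Ex}

The disagreement lives on $\{d,e\}$, and two features keep consistency from applying there. The state $d$ is a guess of level $2$ for Alice, which forces any shared event containing $d$ to contain $c$. The state $c$ is an error of level $1$ for Bob, which forces any shared event containing $c$ to contain $a$ and $b$. Given such an event, $\{d,e\}$ has probability $0$. We now show that an error and a guess are behind every disagreement between consistent agents.

\section{Agreement Theorem}\label{sec:3}

\begin{Def}\label{def:Ak}
For $k\in\{1,2,\dots,\infty\}$, the class $\mathcal A_k$ consists of the CPSs in which:
\begin{enumerate}[label=(\roman*)]
\item every error has level at least $k$ or lies at the last level;
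\item every guess has level at most $k$.
\end{enumerate}
\end{Def}

In $\mathcal A_1$, the only requirement is that true certainty is knowledge whenever the agent's atom has prior probability $0$. In $\mathcal A_\infty$, the only requirement is that certainty is true at every level but the last.

\begin{Def}\label{def:critical}
Let Alice and Bob have CPSs with last levels $L_A$ and $L_B$. A pair of levels $(j_A,j_B)$ is \textbf{critical} if:
\begin{enumerate}[label=(\roman*)]
\item $j_A<L_A$ and $j_B<L_B$;
\item some agent $i$ has an error of level $j_i$;
\item some agent $i$, possibly the same one, has a guess of level greater than $j_i$.
\end{enumerate}
\end{Def}

This definition makes sense even if the two CPSs are on different state spaces. In this section they are on the same space, and we show in four lemmas that disagreement produces a critical pair. Following Monderer and Samet (1989), call an event $F$ \textbf{$i$-evident} if $s_i(x)\subseteq F$ for every $x\in F$, and \textbf{evident} if this holds for both agents. Unions and intersections of $i$-evident events are $i$-evident. By Lemma \ref{lem:levels}(iv), so is each $s_i(x)$.

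The first lemma is the averaging argument of Samet (1990) and of Lemma 6 in Yang and Brandenburger (2026), applied to supports.

\begin{lemma}\label{lem:average}
Let $H$ be a shared event with $p^A_H=p^B_H=P$, and let $S$ be the support of $P$. Then $S$ is evident and its states are regular for both agents. If some nonempty evident event $T$ is contained in $S\cap A^0\cap B^0$, then $q_A=q_B$.
\end{lemma}

\begin{proof}
Fix $i$. For $z\in S$, the atom $m_i(z)\subseteq H$ has positive probability under $P$. The chain rule gives $p^i_{m_i(z)}=P(\,\cdot\mid m_i(z))$, and so $z\in s_i(z)=m_i(z)\cap S$. This proves the first claim.

Define a signed measure by $\nu(F)=P(E\cap F)-q_iP(F)$. For $z\in T$, we have $P(E\mid s_i(z))=q_i$, that is, $\nu(s_i(z))=0$. We show by induction on $|F|$ that $\nu(F)=0$ for every $i$-evident $F\subseteq T$. Such an $F$ is the union of the sets $s_i(z)$ with $z\in F$. Write it as a union of as few of these sets as possible. If at most one is needed, we are done. Otherwise, let $F_1$ be one of them and let $F_2$ be the union of the others. Then $F_1$, $F_2$, and $F_1\cap F_2$ are $i$-evident proper subsets of $F$, so that:
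\begin{equation}
\nu(F)=\nu(F_1)+\nu(F_2)-\nu(F_1\cap F_2)=0.
\end{equation}
Taking $F=T$ gives $P(E\mid T)=q_i$. The left-hand side does not depend on $i$.
\end{proof}

\begin{lemma}\label{lem:null}
Suppose there is common certainty of disagreement at $\omega$. Then there is an evident event $D$ containing $\omega$ with the following property. If $H$ is a shared event with $p^A_H=p^B_H$, then $\ell_i(x)>\ell_i(H)$ for every $x\in D\cap H$ and $i=A,B$.
\end{lemma}

\begin{proof}
Fix $E$ and $q_A\neq q_B$ with $\omega\in A^\infty\cap B^\infty$, and set:
\begin{equation}
D=C_A(B^\infty)\cap C_B(A^\infty).
\end{equation}
Equation \ref{eq:recursion} gives $A^\infty\subseteq C_A(B^\infty)$ and $B^\infty\subseteq C_B(A^\infty)$, so $\omega\in D$. Let $x\in D$ and $y\in s_A(x)$. Then $y\in B^\infty\subseteq C_B(A^\infty)$. Also, $s_A(y)\subseteq s_A(x)\subseteq B^\infty$ by Lemma \ref{lem:levels}(iv), so that $y\in C_A(B^\infty)$. Thus $D$ is $A$-evident, and by symmetry it is evident.

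Let $H$ be as stated, with common measure $P$ and support $S$. The event $T=D\cap S$ is evident. Each $z\in T$ is regular for both agents, so $z\in s_A(z)\subseteq B^\infty$ and $z\in s_B(z)\subseteq A^\infty$. Since $q_A\ne q_B$, Lemma \ref{lem:average} implies that $T$ is empty.

Now let $x\in D\cap H$. If $P(m_i(x))>0$, then the nonempty set $s_i(x)=m_i(x)\cap S$ would be contained in $T$. So $P(m_i(x))=0$, and Lemma \ref{lem:levels}(ii) gives $\ell_i(x)>\ell_i(H)$.
\end{proof}

\begin{lemma}\label{lem:local}
If the agents are locally consistent at $\omega$ and there is common certainty of disagreement at $\omega$, then the pair $\bigl(\ell_A(M(\omega)),\ell_B(M(\omega))\bigr)$ is critical.
\end{lemma}

\begin{proof}
Write $H=M(\omega)$ and $j_i=\ell_i(H)$. Let $S$ be the support of $p^A_H=p^B_H$, and take $D$ from Lemma \ref{lem:null}. Since $\omega\in D\cap H$:
\begin{equation}\label{eq:later}
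j_i<\ell_i(\omega)\le L_i\qquad\text{for } i=A,B.
\end{equation}
This is condition (i) of Definition \ref{def:critical}.

Suppose condition (ii) fails. By Lemma \ref{lem:levels}(iii), for each agent $i$, the set $S$ then consists of all the states in $H$ of level $j_i$. It follows that:
\begin{equation}
H\setminus S=H\cap\Omega_A^{j_A+1}=H\cap\Omega_B^{j_B+1}.
\end{equation}
By Equation \ref{eq:later}, this event contains $\omega$. It is therefore a shared event containing $\omega$ that is strictly smaller than $M(\omega)$, a contradiction.

Suppose condition (iii) fails. By Lemma \ref{lem:null}, no state $x\in D\cap H$ is then a guess for either agent. Since $D\cap H$ is evident, we get $m_i(x)=s_i(x)\cup\{x\}\subseteq D\cap H$ for each such $x$ and each $i$. So $D\cap H$ is a shared event containing $\omega$. It omits $S$, whose states have level $j_i$. This is the same contradiction.
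\end{proof}

\begin{lemma}\label{lem:full}
If the agents are fully consistent and there is common certainty of disagreement at some state $\omega$, then there is a critical pair of the form $(t,t)$.
\end{lemma}

\begin{proof}
Let $(j_A,j_B)$ be the critical pair of Lemma \ref{lem:local}, and let $j=\min\{j_A,j_B\}$. If some agent has an error of level $t\le j$, then $(t,t)$ is critical. Suppose that neither agent does.

We claim that $\Omega^t_A=\Omega^t_B$ for $t\le j+1$. This holds for $t=1$. If it holds for some $t\le j$, then full consistency gives $S^t_A=S^t_B$. Since there are no errors of level $t$, Lemma \ref{lem:levels}(iii) gives $\Omega_i^{t+1}=\Omega_i^t\setminus S_i^t$, and the claim follows for $t+1$.

By Equation \ref{eq:later}, the event $\Omega_A^{j+1}=\Omega_B^{j+1}$ contains $\omega$. It is shared, and so contains $M(\omega)$. But then $j_A$ and $j_B$ both exceed $j$, a contradiction.
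\end{proof}

\begin{theorem}\label{thm:agreement}
Suppose it is common certainty at $\omega$ that Alice and Bob assign probabilities $q_A$ and $q_B$ to $E$. Then $q_A=q_B$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item the agents are locally consistent at $\omega$, and their CPSs both lie in $\mathcal A_1$ or both lie in $\mathcal A_\infty$;
\item the agents are fully consistent, and their CPSs lie in the same class $\mathcal A_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose both CPSs lie in $\mathcal A_k$ and $(j_A,j_B)$ is critical. The error in Definition \ref{def:critical} is not at the last level, so $\max\{j_A,j_B\}\ge k$. The guess has level at most $k$, so $\min\{j_A,j_B\}<k$. These inequalities cannot both hold if $k=1$, if $k=\infty$, or if $j_A=j_B$. Now apply Lemmas \ref{lem:local} and \ref{lem:full}.
\end{proof}

In a $1$-closed CPS, $s(x)\cup\{x\}$ is a conditioning event, and so equals $m(x)$. (This is Lemma 1 in Yang and Brandenburger, 2026.) A $1$-closed CPS therefore has no guesses and lies in $\mathcal A_1$. Theorem \ref{thm:agreement}(i) thus contains their Agreement Theorem, and shows that certainty reflection can be deleted from it. It also covers agents who are not $1$-closed and whose beliefs cannot be derived from any common CPS.

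\paragraph{Example 1 contd.} \textit{Change $p^A_{\{c,d,e\}}$ so that $c,d,e$ have probabilities $1/4,1/2,1/4$. Both CPSs now lie in $\mathcal A_1$, and they are still fully consistent. At every state, it is common certainty that both agents assign probability $1/2$ to $E=\{a,d\}$. Neither CPS is $1$-closed, since $\{a,b,d\}$ lies in neither family. Nor does any one CPS extend both, since the chain rule applied to Alice's measure would give $p_{\{d,e\}}(\{d\})=2/3$, whereas Bob's value is $1/2$.}

\section{Refinement of CPSs and the Main Result}\label{sec:4}

We think of an agent's CPS as a small world in the sense of Savage (1954), which can be described in more detail when it is combined with another agent's. We allow two kinds of added detail, one that the agent does not observe and one that she does.

\begin{Def}\label{def:refine}
Let $X=(\Omega,\mathcal G,p)$ be a CPS.
\begin{enumerate}[label=(\roman*)]
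\item Let $\varphi$ map a finite set $\Omega'$ onto $\Omega$ so that every error has exactly one preimage. Let $w$ be a positive function on $\Omega'$ that sums to $1$ on each fiber $\varphi^{-1}(x)$. The associated \textbf{splitting} of $X$ has state space $\Omega'$, conditioning events $\varphi^{-1}(G)$ for $G\in\mathcal G$, and:
\begin{equation}\label{eq:split}
p'_{\varphi^{-1}(G)}(\{z\})=w(z)\,p_G(\{\varphi(z)\}).
\end{equation}
\item The \textbf{doubling} of $X$ has state space $\Omega\times\{1,2\}$. Its conditioning events are the nonempty sets $G'=(F_1\times\{1\})\cup(F_2\times\{2\})$ with $F_1,F_2\in\mathcal G\cup\{\emptyset\}$. Writing $\lambda$ for the uniform measure on $\{1,2\}$, its measures are:
\begin{equation}
p'_{G'}=(p_{F_1\cup F_2}\otimes\lambda)(\,\cdot\mid G').
\end{equation}
\end{enumerate}
A \textbf{refinement} of $X$ is the result of finitely many splittings and doublings.
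\end{Def}

A splitting divides regular states in fixed positive proportions, and includes relabeling as a special case. A doubling shows the agent an independent fair coin. Neither changes what the agent knows about the original events or the probabilities she assigns to them.

\begin{lemma}\label{lem:invariance}
A refinement of $X$ is a CPS with the same last level as $X$. It has errors at the same levels as $X$, and guesses at the same levels as $X$. If $X$ satisfies certainty reflection, or its atoms form a partition, then the same is true of the refinement.
\end{lemma}

\begin{proof}
Consider a splitting. It is enough to check the chain rule on singletons, where it follows from Equation \ref{eq:split}. A state $z$ with $\varphi(z)=x$ has atom $m'(z)=\varphi^{-1}(m(x))$ and support $s'(z)=\varphi^{-1}(s(x))$. By induction, the sets that define the levels are $\varphi^{-1}(\Omega^j)$. So $z$ and $x$ have the same level, and $z$ is an error if and only if $x$ is. Either $x\in s(x)$ or $z$ is the only preimage of $x$, and in both cases:
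\begin{equation}
s'(z)\cup\{z\}=\varphi^{-1}\bigl(s(x)\cup\{x\}\bigr).
\end{equation}
So $z$ is a guess if and only if $x$ is.

Consider the doubling. By Lemma \ref{lem:levels}(i), $p'_{G'}$ is obtained by conditioning the first of the measures $P^1\otimes\lambda,\dots,P^L\otimes\lambda$ that gives $G'$ positive probability. For two nested events that use the same measure, the chain rule is Bayes' rule. For two that do not, both of its sides are $0$. The state $(x,c)$ has atom $m(x)\times\{c\}$, on which the measure is a copy of $p_{m(x)}$, and the sets that define the levels are $\Omega^j\times\{1,2\}$. So $(x,c)$ has the same level as $x$, and is an error or a guess exactly when $x$ is.

The last sentence of the lemma follows from these descriptions of the atoms and their measures.
\end{proof}

The next result says that Lemmas \ref{lem:local} and \ref{lem:full} are sharp for every pair of CPSs.

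\begin{theorem}\label{thm:glue}
Let $X_A$ and $X_B$ be CPSs, not necessarily on the same state space.
\begin{enumerate}[label=(\roman*)]
\item They have refinements on a common state space with local consistency and common certainty of disagreement at some state $\omega$ if and only if they have a critical pair.
\item They have fully consistent refinements on a common state space with common certainty of disagreement at some state if and only if they have a critical pair of the form $(j,j)$.
\end{enumerate}
When the refinements exist, they can be chosen so that $q_A$ and $q_B$ are any prescribed distinct numbers in $(0,1)$.
\end{theorem}

By Lemma \ref{lem:invariance}, refinement does not change the critical pairs. The ``only if'' statements therefore follow from Lemmas \ref{lem:local} and \ref{lem:full}. The rest of the theorem is proved in the Appendix. We can now define minimality and prove our main result.

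\begin{Def}\label{def:minimal}
A class $\mathcal C$ of CPSs \textbf{guarantees agreement under local consistency} if, whenever Alice's and Bob's CPSs are refinements of members of $\mathcal C$ (possibly the same member), there is no common certainty of disagreement at any state at which they are locally consistent. It \textbf{guarantees agreement under full consistency} if there is no common certainty of disagreement whenever two such refinements are fully consistent. In either case, a \textbf{minimal architecture} is a class that guarantees agreement and is not strictly contained in another class that does.
\end{Def}

\begin{theorem}\label{thm:main}
Let $\mathcal C$ be a class of CPSs.
\begin{enumerate}[label=(\roman*)]
\item $\mathcal C$ guarantees agreement under local consistency if and only if $\mathcal C\subseteq\mathcal A_1$ or $\mathcal C\subseteq\mathcal A_\infty$.
\item $\mathcal C$ guarantees agreement under full consistency if and only if $\mathcal C\subseteq\mathcal A_k$ for some $k\in\{1,2,\dots,\infty\}$.
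\item No class $\mathcal A_k$ is contained in another.
\end{enumerate}
Hence the minimal architectures are exactly $\mathcal A_1$ and $\mathcal A_\infty$ under local consistency, and exactly $\mathcal A_1,\mathcal A_2,\dots,\mathcal A_\infty$ under full consistency.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:invariance}, each $\mathcal A_k$ is closed under refinement. The ``if'' statements then follow from Theorem \ref{thm:agreement}.

For the converse in (i), suppose $\mathcal C$ contains some $X\notin\mathcal A_\infty$ and some $Y\notin\mathcal A_1$. Then $X$ has an error at a level $j$ that is not its last, and $Y$ has a guess of level greater than $1$. The pair $(j,1)$ is critical for $X$ and $Y$. By Theorem \ref{thm:glue}(i), $\mathcal C$ does not guarantee agreement.

For the converse in (ii), suppose $\mathcal C$ guarantees agreement and $\mathcal C\not\subseteq\mathcal A_\infty$. Let $k$ be the smallest number such that some $X\in\mathcal C$ has an error of level $k$ and has last level greater than $k$. Every member of $\mathcal C$ satisfies Definition \ref{def:Ak}(i) for this $k$. If some $Y\in\mathcal C$ had a guess of level greater than $k$, then $(k,k)$ would be critical for $X$ and $Y$, and Theorem \ref{thm:glue}(ii) would produce a disagreement. So $\mathcal C\subseteq\mathcal A_k$.

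For (iii), fix a finite $k$ and partition the set $\{1,\dots,k+1\}\cup\{k^*\}$ into the cell $\{k,k^*\}$ and singletons. Let $Z_k$ be the CPS whose conditioning events are the nonempty unions of cells, with $p_G$ the point mass on the smallest integer in $G$. (The extra state $k^*$ is not an integer.) The cell of the integer $j$ has level $j$. The only error is $k^*$ and the only guess is $k$. So $Z_k$ lies in $\mathcal A_k$ and in no other class in our list. Next, let $Z'_k$ be $Z_{k+1}$ with its last cell deleted. Its only error is at its last level, and it has a guess of level $k+1$. So $Z'_k\in\mathcal A_\infty\setminus\mathcal A_k$.
\end{proof}

The classes $\mathcal A_k$ refer to levels, which depend on the whole CPS. Yang and Brandenburger emphasize the local, if-then character of their assumptions, and so we also ask which conditions suffice when only one atom at a time may be inspected. For $G\in\mathcal G$, let $X|G$ be the CPS on $G$ that keeps the conditioning events contained in $G$ and their measures. Call a class $\mathcal C$ \textbf{atomwise} if it is closed under relabeling, and $X\in\mathcal C$ holds exactly when $X|m(x)\in\mathcal C$ for every state $x$. Certainty reflection, the absence of errors, and the absence of guesses each define an atomwise class.

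\begin{theorem}\label{thm:atomwise}
Under either local or full consistency, an atomwise class guarantees agreement if and only if none of its members has an error or none of its members has a guess.
\end{theorem}

\begin{proof}
A class without errors is contained in $\mathcal A_\infty$, and a class without guesses is contained in $\mathcal A_1$. Conversely, suppose the class contains a CPS $X$ with an error and a CPS $Y$ with a guess. Relabel them so that their state spaces are disjoint. On the union, take as conditioning events the nonempty sets $F\cup F'$, where $F$ is empty or a conditioning event of $X$, and $F'$ is empty or a conditioning event of $Y$. Use the measure $p^X_F$ if $F\ne\emptyset$, and $p^Y_{F'}$ otherwise. Each instance of the chain rule is inherited from $X$ or $Y$, or has both sides equal to $0$, so this is a CPS.

Its restrictions to atoms are those of $X$ and $Y$, so it belongs to the class. Its levels are those of $X$ followed by those of $Y$. It therefore has an error at an earlier level than a guess, and lies in no $\mathcal A_k$. Now apply Theorem \ref{thm:main}.
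\end{proof}

The principle that certainty implies knowledge is the conjunction of two axioms. One is the truth axiom for certainty. The other identifies knowledge with true certainty, as in the modal logic S4.4 (see Stalnaker, 2006). Theorem \ref{thm:atomwise} says that either axiom guarantees agreement, and that every atomwise condition that guarantees agreement implies one of them.

\section{Discussion}\label{sec:5}

We compare our conditions with those of Yang and Brandenburger (2026) and comment on the scope of the classification.
\vspace{0.1in}

\noindent\textbf{5.1 The Strength of $1$-Closedness.} Let $x$ have level at least $2$ in a $1$-closed CPS. Then $S^1\cup\{x\}$ is a conditioning event and $m(x)$ is disjoint from $S^1$, so $m(x)=\{x\}$. That is, a $1$-closed agent who is surprised must know the exact state. The class $\mathcal A_1$, by contrast, allows atoms of any size at any level. We note that Bob's CPS in Example 2 of Yang and Brandenburger has a two-state atom of level $2$, and so is not $1$-closed as stated there. (The event $\{a,c,d\}$ has prior probability $1$ but is missing from his family.) Both CPSs in that example lie in $\mathcal A_1$, so Theorem \ref{thm:agreement} covers it.
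\vspace{0.1in}

\noindent\textbf{5.2 Certainty Reflection and Partitions.} One might hope that assuming certainty reflection, or even partitions, would allow Definition \ref{def:Ak} to be weakened. It does not. By Lemma \ref{lem:invariance}, if the CPSs in Theorem \ref{thm:glue} have either property, then so does the counterexample built from them. For partitions, the classes are easy to describe. A cell on which the agent's measure has full support contains no errors and no guesses, and every other cell contains both. The CPS lies in $\mathcal A_k$ if and only if the cells without full support all have level $k$, or all have level $L$ with $L\le k$.
\vspace{0.1in}

\noindent\textbf{5.3 Knowledge vs.~Certainty.} Theorem 4 in Yang and Brandenburger states that, under certainty reflection and $1$-closedness, a true event that is common certainty is common knowledge. They ask whether certainty reflection is needed here too. It is enough that neither agent has a guess. To see this, take $q_A=q_B=1$ and let $J=E\cap A^\infty\cap B^\infty$. For $x\in J$, we have:
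\begin{equation}
m_A(x)=s_A(x)\cup\{x\}\subseteq E\cap B^\infty.
\end{equation}
Each $y\in m_A(x)$ therefore has $s_A(y)\subseteq E\cap B^\infty$, so that $y\in A^n$ for all $n$, and $y\in J$. The same holds for Bob. Hence $M(\omega)\subseteq J$ for every $\omega\in J$, which says that $E$ and both agents' certainty of $E$ are common knowledge at $\omega$.
\vspace{0.1in}

\noindent\textbf{5.4 The Role of Refinement.} Theorem \ref{thm:agreement} does not mention refinement, but our necessity results depend on it. Without some such requirement, a bound on the number of states would count as an architecture. Indeed, common certainty of disagreement under local consistency needs at least four states. In the notation of the proof of Lemma \ref{lem:local}, the set $D\cap H$ has at least two states, since the agents' measures at $\omega$ differ. The set $S$ contains a third. Since $H\setminus S$ is not shared, it contains a state of level $j_i$ for some agent $i$, and this is a fourth. So the Agreement Theorem holds for all CPSs with at most three states. Yet this class contains $Z_1$ and $Z'_1$, and so is contained in no $\mathcal A_k$.
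\vspace{0.1in}

\noindent\textbf{5.5 Open Directions.} Between our two consistency conditions lies a third, which asks for local consistency at every state. Theorem \ref{thm:atomwise} holds for it as well, since the answer is the same at both ends. We have not determined its minimal architectures among classes that are not atomwise. All of our results are also for finite spaces. The induction in Lemma \ref{lem:average} uses finiteness, and Samet (1992) shows that agreement without partitions can fail on infinite spaces.

\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\section*{Appendix}

We complete the proof of Theorem \ref{thm:glue}. The plan is to cut the two state spaces into corresponding pieces, and to glue each pair of pieces into a block that no shared event can divide. Three of the blocks, $S$, $J$, and $D$, will play the parts of $\{a,b\}$, $\{c\}$, and $\{d,e\}$ in Example \ref{ex:1}.

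\begin{proof}[Proof of Theorem \ref{thm:glue}]
Fix distinct $q_A,q_B\in(0,1)$ and a critical pair $(j_A,j_B)$. In case (ii), take $j_A=j_B=j$ with $j$ as small as possible. Then neither agent has an error of level $t<j$, since $(t,t)$ would be critical.

\medskip
\noindent\emph{Step 1: The pieces.} Double each of $X_A$ and $X_B$ twice. From now on, $\Omega_i$, $p^i$, $m_i$, $s_i$, $\Omega_i^t$, $P_i^t$, and $S_i^t$ refer to the resulting CPSs. Each $\Omega_i$ consists of four copies of the original space. Each copy is a conditioning event, in which atoms, supports, and levels are as in the original.

In case (i), let $H_i$ be the intersection of $\Omega_i^{j_i}$ with the union of the first two copies. In case (ii), let $H_i=\Omega_i^j$. Either way, $H_i$ is a conditioning event of level $j_i$. Let $P_i=p^i_{H_i}$ and let $S_i$ be its support. By Lemma \ref{lem:levels}(iii), $S_i$ is the set of regular states in $H_i$ of level $j_i$.

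Since the pair is critical, there are agents $\alpha$ and $\beta$, possibly equal, for whom we can choose the following states in the first copies:
\begin{itemize}
\item an error $u\in\Omega_\alpha$ of level $j_\alpha$;
\item a guess $x_\beta\in\Omega_\beta$ of level greater than $j_\beta$, and a state $y\in m_\beta(x_\beta)$ outside $s_\beta(x_\beta)\cup\{x_\beta\}$;
\item for the agent $i\neq\beta$, a regular state $x_i\in\Omega_i$ of level greater than $j_i$.
\end{itemize}
The last choice is possible because $j_i<L_i$. For $i=A,B$, set:
\begin{equation}
D_i=s_i(x_i)\cup\{x_i\},\qquad J_i=H_i\setminus(S_i\cup D_i).
\end{equation}
The states of $D_i$ lie in the first copy and have level greater than $j_i$, so $D_i\subseteq H_i\setminus S_i$. We record three facts.
\begin{enumerate}[label=(\alph*)]
\item We have $y\in J_\beta$, because $y$ lies in the first copy, has level greater than $j_\beta$, and is not in $D_\beta$.
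\item We have $u\in J_\alpha$, because $u\in H_\alpha$ is not regular and has level $j_\alpha$. Also, $s_\alpha(u)\subseteq S_\alpha$ by Lemma \ref{lem:levels}(iv).
\item Each $J_i$ contains a regular state, namely the counterpart in the second copy of any state in $s_i(x_i)$.
\end{enumerate}
The sets $S_i$, $D_i$, and $J_i$ are three of agent $i$'s pieces. In case (i), there is one more, $O_i=\Omega_i\setminus H_i$. It contains the third copy, and hence a regular state. In case (ii), the remaining pieces are $S_i^1,\dots,S_i^{j-1}$. These partition $\Omega_i\setminus H_i$, because there are no errors of level less than $j$. In both cases, the pieces partition $\Omega_i$, and Alice's pieces correspond one-to-one with Bob's.

\medskip
\noindent\emph{Step 2: The blocks.} Let $\varphi_A$ and $\varphi_B$ be the first two coordinate maps on $\Omega_A\times\Omega_B\times\{0,1\}$. For each pair $(U_A,U_B)$ of corresponding pieces, we define a block $U\subseteq U_A\times U_B\times\{0,1\}$ and positive weights $w_A,w_B$ on $U$, with $w_i$ summing to $1$ on each fiber of $\varphi_i$ in $U$.

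For the pair $(S_A,S_B)$, set:
\begin{equation}\label{eq:product}
S=S_A\times S_B\times\{0\},\qquad w_A(a,b,0)=P_B(\{b\}),\qquad w_B(a,b,0)=P_A(\{a\}).
\end{equation}
In case (ii), define blocks $S^t$ for $t<j$ in the same way, from $S^t_i$ and $P^t_i$.

If $(U_A,U_B)$ is $(J_A,J_B)$ or $(O_A,O_B)$, choose regular states $r_i\in U_i$ and set:
\begin{equation}
U=\bigl((U_A\times\{r_B\})\cup(\{r_A\}\times U_B)\bigr)\times\{0\},
\end{equation}
with $w_i$ uniform on each fiber. Call these blocks $J$ and $O$.

For the pair $(D_A,D_B)$, let $\omega=(x_A,x_B,0)$ and set:
\begin{equation}
D=\bigl(s_A(x_A)\times s_B(x_B)\times\{0,1\}\bigr)\cup\{\omega\},\qquad E=s_A(x_A)\times s_B(x_B)\times\{1\}.
\end{equation}
The fiber of $\varphi_i$ over any state of $s_i(x_i)$ meets both $E$ and $D\setminus E$. Since $0<q_i<1$, we can choose positive weights $w_i$ on this fiber that sum to $q_i$ in $E$ and to $1-q_i$ outside $E$. If $x_\beta$ is an error, then its fiber is $\{\omega\}$, and we set $w_\beta(\omega)=1$.

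Every block $U$ has two properties. First, $\varphi_i$ maps $U$ onto $U_i$, and only regular states have more than one preimage. Second, $U$ is \emph{connected}: any two of its states are joined by a chain in $U$ in which consecutive states have the same image under $\varphi_A$ or under $\varphi_B$. This is clear for the product blocks. In $J$ and $O$, every state has one of its first two coordinates in common with $(r_A,r_B,0)$. In $D$, the state $\omega$ is joined to the product part because $x_i\in s_i(x_i)$ for $i\neq\beta$.

Let $\Omega$ be the union of the blocks. The map $\varphi_i:\Omega\to\Omega_i$ and the weights $w_i$ define a splitting, whose measures we write as $\widehat p^{\,i}$. It is a refinement of $X_i$ with state space $\Omega$, and $\varphi_i^{-1}(U_i)=U$ for every block $U$.

\medskip
\noindent\emph{Step 3: Disagreement.} Let $z\in D$ and $x=\varphi_i(z)\in D_i$. By Lemma \ref{lem:levels}(iv), $s_i(x)\subseteq s_i(x_i)$. Agent $i$'s support at $z$ is $\varphi_i^{-1}(s_i(x))$, which is therefore contained in $D$. By Equation \ref{eq:split} and the choice of weights, the probability that $i$ assigns to $E$ at $z$ is:
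\begin{equation}
\sum_{v\in s_i(x)} q_i\,p^i_{m_i(x)}(\{v\})=q_i.
\end{equation}
So $D$ is an evident subset of $A^0\cap B^0$. By induction, $D\subseteq A^n\cap B^n$ for all $n$. In particular, it is common certainty at $\omega$ that Alice and Bob assign probabilities $q_A$ and $q_B$ to $E$.

\medskip
\noindent\emph{Step 4: Consistency.} Let $G$ be a shared event, so that $G=\varphi_A^{-1}(G_A)=\varphi_B^{-1}(G_B)$ for conditioning events $G_A$ and $G_B$. If $G$ contains a state, then it contains every state with the same image under $\varphi_A$ or under $\varphi_B$. Since the blocks are connected, $G$ is a union of blocks.

If $D\subseteq G$, then $x_\beta\in G_\beta$, and so $y\in G_\beta$. By (a), $G$ meets $J$ and hence contains it. If $J\subseteq G$, then by (b) we have $u\in G_\alpha$, and so $s_\alpha(u)\subseteq G_\alpha$. By (b) again, $G$ meets $S$ and hence contains it.

Let $H=S\cup J\cup D$. We have shown that every shared event $G\subseteq H$ contains $S$. For such an event, $S_i\subseteq G_i\subseteq H_i$, and the chain rule gives $p^i_{G_i}=P_i$. By Equations \ref{eq:split} and \ref{eq:product}, both $\widehat p^{\,A}_G$ and $\widehat p^{\,B}_G$ are concentrated on $S$, where:
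\begin{equation}\label{eq:equal}
\widehat p^{\,A}_G(\{(a,b,0)\})=P_A(\{a\})\,P_B(\{b\})=\widehat p^{\,B}_G(\{(a,b,0)\}).
\end{equation}
The event $H=\varphi_A^{-1}(H_A)=\varphi_B^{-1}(H_B)$ is itself shared and contains $\omega$, so $M(\omega)\subseteq H$. The agents are therefore locally consistent at $\omega$. This completes case (i).

In case (ii), it remains to consider a shared event $G\not\subseteq H$. Let $t<j$ be the smallest index for which $G$ contains the block $S^t$. Then $G_i$ contains $S_i^t$ and is disjoint from $S_i^1,\dots,S_i^{t-1}$. Since there are no errors of level less than $j$, this gives $S_i^t\subseteq G_i\subseteq\Omega_i^t$, and so $p^i_{G_i}=P_i^t$. Equation \ref{eq:equal} now holds on the block $S^t$, with $P^t_i$ in place of $P_i$, and both measures are concentrated on that block. The agents are fully consistent.
\end{proof}

\section*{References}
\begin{description}[font=\normalfont,leftmargin=1.5em,itemsep=1pt]
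\item Aumann, R. (1976). Agreeing to disagree. \emph{Annals of Statistics} 4, 1236--1239.
\item Bach, C., and J. Cabessa (2023). Lexicographic agreeing to disagree and perfect equilibrium. \emph{Journal of Mathematical Economics} 109.
\item Bach, C., and A. Perea (2013). Agreeing to disagree with lexicographic prior beliefs. \emph{Mathematical Social Sciences} 66, 129--133.
\item Battigalli, P., and M. Siniscalchi (1999). Hierarchies of conditional beliefs and interactive epistemology in dynamic games. \emph{Journal of Economic Theory} 88, 188--230.
\item Bonanno, G., and K. Nehring (1998). Assessing the truth axiom under incomplete information. \emph{Mathematical Social Sciences} 36, 3--29.
\item Bonanno, G., and K. Nehring (1999). How to make sense of the common prior assumption under incomplete information. \emph{International Journal of Game Theory} 28, 409--434.
\item Brandenburger, A., and E. Dekel (1987). Common knowledge with probability 1. \emph{Journal of Mathematical Economics} 16, 237--245.
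\item Geanakoplos, J. (1989). Game theory without partitions, and applications to speculation and consensus. Cowles Foundation Discussion Paper 914.
\item Hellman, Z. (2013). Deludedly agreeing to agree. arXiv:1310.6418.
\item Monderer, D., and D. Samet (1989). Approximating common knowledge with common beliefs. \emph{Games and Economic Behavior} 1, 170--190.
\item R\'enyi, A. (1955). On a new axiomatic theory of probability. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 6, 285--335.
\item R\'enyi, A. (1956). On conditional probability spaces generated by a dimensionally ordered set of measures. \emph{Theory of Probability and Its Applications} 1, 55--64.
\item Samet, D. (1990). Ignoring ignorance and agreeing to disagree. \emph{Journal of Economic Theory} 52, 190--207.
\item Samet, D. (1992). Agreeing to disagree in infinite information structures. \emph{International Journal of Game Theory} 21, 213--218.
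\item Samet, D. (2022). The impossibility of agreeing to disagree: An extension of the sure-thing principle. \emph{Games and Economic Behavior} 132, 390--399.
\item Savage, L. (1954). \emph{The Foundations of Statistics}. Wiley.
\item Schipper, B. (2026). Aumann meets Spohn in the tropics: Agreement and speculation with ranking functions. arXiv:2612.31864.
\item Spohn, W. (1986). The representation of Popper measures. \emph{Topoi} 5, 69--74.
\item Stalnaker, R. (2006). On logics of knowledge and belief. \emph{Philosophical Studies} 128, 169--199.
\item Tsakas, E. (2018). Agreeing to disagree with conditional probability systems. \emph{B.E. Journal of Theoretical Economics} 18(2), 20160182.
\item Yang, E., and A. Brandenburger (2026). Conditional probability spaces and the structure of agreement. arXiv:2605.30017.
\end{description}

\end{document}
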